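# A Relatively Complete Hoare Logic for Symmetry Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

Mehta and Hsu introduced a Hoare logic whose assertions are group actions and proved it sound. They left open whether it is complete and whether its weakest pre-conditions compose. We answer both questions negatively, and then extend the logic to one that is sound and complete relative to the true identities between terms. Completeness holds for all while-programs whose loops terminate, and for all finitely presented groups whose generators and their inverses act by terms. It requires an expressive signature, for which integer arithmetic with comparisons, conditionals, division and $2^x$ is enough. Every assertion is still a quantifier-free group action. The extension has four ingredients, and over a finite, computable, expressive signature none of them can be dropped. For finite groups and expressive signatures, the extended assertions also have weakest pre-conditions that compose.

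## 1 Introduction

A symmetric result need not come from a symmetric computation. The absolute value of a number ignores its sign, yet the usual program begins by testing the sign. Programs routinely break a symmetry at one line and restore it at a later one. A compositional proof has to describe what remains of the symmetry in between.

**Prior work.** Mehta and Hsu [14] specify symmetry properties by triples $(G,a)\ C\ (H,b)_\varphi$. Such a triple says that transforming the input of $C$ by $g\in G$ transforms its output by $\varphi(g)\in H$. Their main theorem is the soundness of a proof system for these triples, which we call $\mathsf{MH}$. They also show that a non-injective assignment may have no post-condition. They close by raising the questions of completeness and of weakest pre-conditions for sequential composition.

One can instead treat each generator as a property of two runs and use self-composition [4, 9]. Cook's theorem [7] then gives completeness. The assertions, however, become formulas of first-order arithmetic, and the group actions disappear from the proof.

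**Our work.** We strengthen soundness to soundness and relative completeness, keeping group actions as the only assertions. We identify four obstacles and remove each one.

| Obstacle | Remedy |
|---|---|
| An assignment erases data that the action needs. | A *history* variable |
| Symmetric inputs take different branches. | A *mask* variable that the action may change |
| The action does not extend to unreachable states. | A *support*, the set on which the group acts |
| Intermediate states grow too fast along an infinite orbit. | *Doubling*, which turns a generator into an involution |

History variables and masks are established devices, and Section 6 gives their sources. Our contribution is a logic of group actions built from these four ingredients, with proofs that they suffice and that each is needed.

**Outline.** Section 2 works through an example. The results follow.

1. We define group actions with supports and ghost state, in a quantifier-free syntax (Section 3).
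2. We extend $\mathsf{MH}$ to a system $\mathsf{MH}^+$. For terminating loops we prove it sound, and relatively complete over expressive signatures (Theorem 4.3).
3. We show that no transformer computes the weakest pre-conditions of [14] across a sequential composition. For finite groups and expressive signatures, the extended assertions do have one (Theorems 4.4 and 4.5).
4. We show that $\mathsf{MH}$ is incomplete. Over finite, computable, expressive signatures, so is $\mathsf{MH}^+$ with any one ingredient removed (Theorem 5.1).

The appendices contain the proofs.

## 2 Technical Overview

### 2.1 A Warm-up Example

Write $[P]$ for $1$ if $P$ holds and $0$ otherwise. Consider the program

$$q:=[x<0];\quad \mathbf{if}\ q\ \mathbf{then}\ y:=-x\ \mathbf{else}\ y:=x .$$

We want to show that the final value of $y$ is unchanged when the two-element group $S_2$ negates $x$. The conditional rule of $\mathsf{MH}$ asks for an invariant guard, and $q$ is not invariant.

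We let every run pass through both branches. A mask $d$ says whether the run is active ($d=0$) or idle ($d\ne0$), and an idle run skips assignments. A history variable $z$ keeps the initial value of $y$.

| After | $q$ | $d$ | $y$ |
|---|---|---|---|
| $q:=[x<0]$ | $[x<0]$ | $0$ | $z$ |
| entering the first branch | $[x<0]$ | $[x\ge0]$ | $z$ |
| $y:=-x$ | $[x<0]$ | $[x\ge0]$ | $-x$ if $x<0$, else $z$ |
| switching branches | $[x<0]$ | $[x<0]$ | $-x$ if $x<0$, else $z$ |
| $y:=x$ | $[x<0]$ | $[x<0]$ | $\lvert x\rvert$ |
| leaving the conditional | $[x<0]$ | $0$ | $\lvert x\rvert$ |

Each row describes a set of states parametrized by $(x,z)$. The group acts on this set by negating $x$, keeping $z$, and recomputing $q$, $d$ and $y$. Every passage from one row to the next is equivariant. The last action fixes $y$, as required.

### 2.2 Loops and Infinite Groups

A run that has left a loop can stay idle until the symmetric runs have left it too. For a finite group the wait is finite, but on an infinite orbit it may not be.

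We therefore treat one generator $g$ at a time. We take two copies of the state space, and exchange $\sigma$ in the first copy with $g\sigma$ in the second. This exchange is an involution whatever the order of $g$. Every triple thus reduces to finitely many triples for $S_2$.

## 3 Assertion Language

### 3.1 Terms

Terms are built from variables, integer constants, and a signature $\mathit{Ops}$ of total operations on $\mathbb Z$. Programs and assertions use the same terms. We assume throughout that $\mathit{Ops}$ contains $+$, $-$, $\times$, floor division (with value $0$ for divisor $0$), the comparison $[x<y]$, and the ternary conditional. A *term predicate* is a predicate whose characteristic function is denoted by a term.

Call a function on $\mathbb Z$ *elementary* if it is Kalmár elementary under the usual enumeration $0,-1,1,-2,2,\dots$ of $\mathbb Z$.

**Definition 3.1.** The signature is *expressive* if:

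- (E1) every elementary function is denoted by a term; and
- (E2) whenever $P(i,\vec v)$ is a term predicate, so is $\forall i\,(0\le i<n\Rightarrow P(i,\vec v))$.

A finite signature can meet this condition.

**Lemma 3.2.** If all operations are elementary and $2^x$ (with value $0$ for $x<0$) is among them, then the signature is expressive.

### 3.2 Group Actions

Fix a finite set $X$ of program variables, and let $\Sigma=\mathbb Z^X$. Groups are finitely presented, with identity $1$. Homomorphisms are given by words for the images of the generators.

As in [14], $(G,a_V)$ denotes an action of $G$ on $\mathbb Z^V$ for some $V\subseteq X$. It also acts on $\Sigma$, fixing the other variables. An action is given by a tuple of terms for each generator. We also require a tuple for each generator's inverse, which [14] does not list. Every $a_g$ is then a tuple of terms.

**Lemma 3.3.** A map between $G$-sets is equivariant if it commutes with each generator.

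### 3.3 Extended Assertions

An *extended state* is a triple $s=(\sigma,d,z)\in\Sigma\times\mathbb Z\times\mathbb Z$. Its *masked state* is $\pi s=(\sigma,d)$. It is *active* if $d=0$, and *idle* otherwise.

**Definition 3.4.** An *extended assertion* $A$ for $G$ consists of a set $|A|$ of extended states, called its *support*, and an action $g\mapsto A_g$ of $G$ on $|A|$. The support is given by a term predicate. The action is given by tuples of terms for the generators and their inverses.

For example, $\mathrm{Init}(a)$ has support $\{(\sigma,0,0):\sigma\in\Sigma\}$, and $g$ acts by $(\sigma,0,0)\mapsto(a_g\sigma,0,0)$.

### 3.4 Steps

Steps take the place of entailment. They use the following *moves* on masked states.

$$
\begin{aligned}
\mathrm{id}(\sigma,d)&=(\sigma,d),\\
\mathrm{asg}_{x,e}(\sigma,d)&=(\sigma[x\mapsto e(\sigma)],d)\text{ if }d=0,\text{ and }(\sigma,d)\text{ otherwise},\\
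\mathrm{push}_x(\sigma,d)&=(\sigma,\ 2d+[\sigma(x)=0]),\\
\mathrm{flip}(\sigma,d)&=(\sigma,d+1)\text{ if }d\text{ is even, and }(\sigma,d-1)\text{ otherwise},\\
\mathrm{pop}(\sigma,d)&=(\sigma,\lfloor d/2\rfloor).
\end{aligned}
$$

The mask thus stores one bit for each enclosing test.

**Definition 3.5.** Let $A,B$ be extended assertions for $G$, and let $u$ be a move. A *step* $A\overset{u}{\rightsquigarrow}B$ is a term $\theta$ such that $s\mapsto(u(\pi s),\theta(s))$ is an equivariant map from $|A|$ to $|B|$.

An *identity* is a statement that a term is zero at all integer arguments. Being an extended assertion amounts to finitely many identities: the listed maps preserve the support, are mutually inverse on it, and satisfy the relations on it. By Lemma 3.3, being a step also amounts to finitely many identities.

## 4 Symmetry Program Logic

### 4.1 Programming Model and Judgments

Commands are those of [14]:

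$$C::=\mathbf{skip}\mid x:=e\mid C_1;C_2\mid\mathbf{if}\ x\ \mathbf{then}\ C_1\ \mathbf{else}\ C_2\mid\mathbf{while}\ x\ \mathbf{do}\ C .$$

A guard is true when it is nonzero. We read a for-loop as a while-loop with a counter. Following [14], we assume that every loop terminates from every state, so each command denotes a total function $[\![C]\!]:\Sigma\to\Sigma$. We write $|C|$ for the number of occurrences of subcommands in $C$.

**Definition 4.1** ([14]). The triple $(G,a_V)\ C\ (H,b_W)_\varphi$, where $\varphi:G\to H$ is a homomorphism, is *valid* if

$$([\![C]\!](a_g\sigma))|_W=b_{\varphi(g)}\big(([\![C]\!]\sigma)|_W\big)\qquad\text{for all }g\in G,\ \sigma\in\Sigma .$$

These triples remain the properties to be proved. Inside derivations we use a second judgment. Let $C^\flat(\sigma,d)$ be $([\![C]\!]\sigma,d)$ if $d=0$, and $(\sigma,d)$ otherwise.

**Definition 4.2.** Let $A,B$ be extended assertions for the same group. The judgment $A\langle C\rangle B$ is *valid* if some equivariant map $F:|A|\to|B|$ satisfies $\pi\circ F=C^\flat\circ\pi$. We call $F$ a *lift* of $C$.

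### 4.2 Proof Rules

**The rules of $\mathsf{MH}$.** We keep the rules of [14] for this language, with all actions given by terms. We will use the following facts about them.

- SEQ is the only command rule for $C_1;C_2$. It combines $(G,a_V)\ C_1\ (H',m_X)_\psi$ and $(H',m_X)\ C_2\ (H,b_W)_\tau$ into a triple with homomorphism $\tau\psi$. The middle action covers all of $X$.
- IF is the only command rule for conditionals. It requires the pre-condition to fix the guard.
- CONST and ID are axioms whose post-conditions concern only variables that $C$ does not assign.
- LIFT regards the pre-condition as an action on all of $X$.
- An entailment from $(G,a_V)$ to $(H,b_W)$, with $W\subseteq V$, is a homomorphism $\tau$ such that $a_g$ and $b_{\tau(g)}$ agree on $W$ in every state. CONS-1 weakens the post-condition along an entailment. CONS-2 strengthens the pre-condition along one with $V=W$.
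- DIR-PROD takes two triples with the same pre-condition, and with post-conditions on disjoint variables. It forms the direct product of the post-conditions.
- FREE-PROD takes two triples whose actions cover $X$. It forms the free products of their pre-conditions, post-conditions and homomorphisms.

**Program statement rules.** We add one rule for each command form.

$$
\frac{A\overset{\mathrm{id}}{\rightsquigarrow}B}{A\langle\mathbf{skip}\rangle B}\ \text{X-SKIP}
\qquad
\frac{A\overset{\mathrm{asg}_{x,e}}{\rightsquigarrow}B}{A\langle x:=e\rangle B}\ \text{X-ASSGN}
\qquad
\frac{A\langle C_1\rangle M\quad M\langle C_2\rangle B}{A\langle C_1;C_2\rangle B}\ \text{X-SEQ}
$$

$$
\frac{A\overset{\mathrm{push}_x}{\rightsquigarrow}A_1\quad A_1\langle C_1\rangle A_2\quad A_2\overset{\mathrm{flip}}{\rightsquigarrow}A_3\quad A_3\langle C_2\rangle A_4\quad A_4\overset{\mathrm{pop}}{\rightsquigarrow}B}{A\langle\mathbf{if}\ x\ \mathbf{then}\ C_1\ \mathbf{else}\ C_2\rangle B}\ \text{X-IF}
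$$

For a loop with guard $x$, call $(\sigma,d)$ *halted* if $d\ne0$ or $\sigma(x)=0$. Let $K$ be a finite set of group words that contains $1$. Write $\mathrm{Halt}_K(I)$ for the restriction of $I$ to

$$\{s\in|I| : \pi(I_ks)\text{ is halted for all }k\in K\}.$$

The loop rule has the side condition that this set is invariant under $I$. The condition holds automatically when $G$ is finite and $K$ lists all its elements.

$$
\frac{A\overset{\mathrm{id}}{\rightsquigarrow}I\quad I\overset{\mathrm{push}_x}{\rightsquigarrow}I'\quad I'\langle C\rangle I''\quad I''\overset{\mathrm{pop}}{\rightsquigarrow}I\quad \mathrm{Halt}_K(I)\overset{\mathrm{id}}{\rightsquigarrow}B}{A\langle\mathbf{while}\ x\ \mathbf{do}\ C\rangle B}\ \text{X-WHILE}
$$

**Structural rules.** The first rule connects the two judgments.

$$
\frac{\mathrm{Init}(a)\overset{\mathrm{id}}{\rightsquigarrow}A\qquad A\langle C\rangle B\qquad (B_gs)|_W=b_{\varphi(g)}(s|_W)\text{ for all generators }g\text{ and }s\in|B|}{(G,a_V)\ C\ (H,b_W)_\varphi}\ \text{ENTER}
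$$

For the second, let $\varepsilon\notin X$ be a fresh variable. Given a permutation $f$ of $\mathbb Z^V$, let $\widehat f$ be the action of $S_2$ on $\mathbb Z^{V\cup\{\varepsilon\}}$ generated by the involution

$$(\sigma,\varepsilon)\mapsto\begin{cases}(f\sigma,\ \varepsilon+1)&\text{if }\varepsilon\text{ is even},\\ (f^{-1}\sigma,\ \varepsilon-1)&\text{if }\varepsilon\text{ is odd}.\end{cases}$$

The premises below are triples over $X\cup\{\varepsilon\}$, and $\mathbf{eq}$ is the identity homomorphism.

$$
\frac{(S_2,\widehat{a_g})\ C\ (S_2,\widehat{b_{\varphi(g)}})_{\mathbf{eq}}\quad\text{for each generator }g\text{ of }G}{(G,a_V)\ C\ (H,b_W)_\varphi}\ \text{DOUBLE}
$$

The system $\mathsf{MH}^+$ consists of $\mathsf{MH}$ and these seven rules. A derivation may use any true identity as a side condition.

### 4.3 Soundness and Completeness

**Theorem 4.3 (Main theorem).** Let $C$ be a command whose loops terminate. Let $(G,a_V)$ and $(H,b_W)$ be actions of finitely presented groups, with generators and their inverses given by terms, and let $\varphi:G\to H$ be a homomorphism.

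1. If $(G,a_V)\ C\ (H,b_W)_\varphi$ is derivable in $\mathsf{MH}^+$, then it is valid.
2. If the signature is expressive and the triple is valid, then it is derivable. When $G$ has $k$ generators, $k(|C|+1)+1$ applications of the seven new rules suffice.
3. If, in addition, $G$ is finite, then there is a derivation without DOUBLE.

All side conditions of the new rules are identities. Relying on them is unavoidable, since each identity is itself a symmetry property. Indeed, let $S_2$ act trivially before $y:=e$, and by $y\mapsto-y$ after it. With homomorphism $\mathbf{eq}$, this triple is valid exactly when $e$ is identically zero.

### 4.4 Weakest Pre-Conditions

Let $(H,b_X)$ act faithfully on the outputs of $C$. The weakest faithful pre-condition of [14] is the permutation group

$$\mathsf{fwp}(b,C)=\{f\in\mathrm{Sym}(\Sigma):[\![C]\!]\circ f=b_h\circ[\![C]\!]\text{ for some }h\in H\}.$$

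A transformer for sequential composition would compute $\mathsf{fwp}(b,D;C)$ from $D$ and $\mathsf{fwp}(b,C)$. No such function exists.

**Theorem 4.4.** There are injective assignments $D,C,C'$ and an action $b$ of $S_2$ such that

$$\mathsf{fwp}(b,C)=\mathsf{fwp}(b,C')\qquad\text{but}\qquad\mathsf{fwp}(b,D;C)\ne\mathsf{fwp}(b,D;C').$$

Extended assertions repair this for finite groups, to which DOUBLE reduces every triple. Write $A\le A'$ if $A\langle\mathbf{skip}\rangle A'$ is valid. This is a preorder, and we write $\equiv$ for its equivalence.

**Theorem 4.5.** Let the signature be expressive and let $G$ be finite. For every command $C$ and extended assertion $B$ there is an extended assertion $\mathsf{wp}(B,C)$ such that, for every $A$,

$$A\langle C\rangle B\text{ is valid}\iff A\le\mathsf{wp}(B,C).$$

Moreover, $\mathsf{wp}(B,C_1;C_2)\equiv\mathsf{wp}(\mathsf{wp}(B,C_2),C_1)$.

## 5 Case Studies

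Each of the following valid triples isolates one obstacle. The last two use a command $L$, constructed in Appendix C for any finite, computable, expressive signature. It leaves $x$ unchanged, and sets $r$ to a positive number that grows very quickly with $|x|$.

**(a) Erasure.** The program is $x:=0;\ y:=0$. The pre-condition swaps $x$ and $y$. The post-condition is the trivial action on $\{x,y\}$.

**(b) Branching.** The program is $\mathbf{if}\ x\ \mathbf{then}\ y:=0\ \mathbf{else}\ y:=0$. The pre-condition is the involution $x\mapsto1-x$. The post-condition is the trivial action on $\{y\}$.

**(c) Unreachable states.** The program is

$$x:=2x;\ \big(L;\ x:=(x\text{ even}\ ?\ x:2r+1)\big).$$

It doubles $x$. Both assertions are the action $x\mapsto-x$ of $S_2$ on $\{x\}$, with homomorphism $\mathbf{eq}$.

**(d) Growth.** The program is

$$\big(L;\ x:=x+r\big);\ x:=x-r .$$

It restores $x$. Both assertions are the action of $\mathbb Z$ on $\{x\}$ by translation, with homomorphism $\mathbf{eq}$.

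**Theorem 5.1.** Triple (a) is not derivable in $\mathsf{MH}$, for any signature. If the signature is finite, computable and expressive, then in $\mathsf{MH}^+$:

1. (a) has no derivation in which every step leaves $z$ unchanged;
2. (b) has no derivation in which the action of every extended assertion fixes $d$;
3. (c) has no derivation in which the middle assertion of every X-SEQ is supported on all extended states;
4. (d) has no derivation without DOUBLE.

The proofs of parts 3 and 4 do not depend on how the two halves of the program are verified. No stronger sound loop rule would therefore help. Together with Theorem 4.3(3), part 4 shows that doubling is needed for $\mathbb Z$ but for no finite group.

## 6 Related Work

**Symmetry properties.** The triples, their semantics and the system $\mathsf{MH}$ are due to Mehta and Hsu [14]. Case study (a) develops their observation about non-injective assignments into an incompleteness proof. Mehta, Gode and Hsu [15] use differential forms as assertions, and obtain completeness for loop-free commands in a language without branching. Kammar and Pretnar [10] construct equivariant functions from their values on canonical inputs. We know of no earlier completeness theorem for a Hoare logic whose assertions are group actions.

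**Relational Hoare logics.** Lockstep rules such as Benton's [6] cannot handle runs with different control flow. Self-composition [4, 9] restores completeness in the sense of Cook [7]. Nagasamudram, Banerjee and Naumann [16] prove the finer property of alignment completeness, using rewriting and ghost variables. Our completeness proof also builds a product of runs, which it keeps in the ghost state. The additional demands here are that every assertion be an action given by terms, and that every ghost update be equivariant.

**Ghost state and masks.** Auxiliary variables are classical in program logic [17]. Recording a history to make a computation injective is the idea behind Bennett's reversible simulation [5]. The ghost state in Theorem 4.5 is a prophecy variable in the sense of Abadi and Lamport [1]. Masks come from if-conversion [2]. They appear in the Hoare logic for GPU kernels of Kojima and Igarashi [11], and as activation variables in the modular product programs of Eilers, Müller and Hitz [8]. The latter also run a loop until all copies have left it.

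**Algebra and arithmetic.** The shift action on $G$-indexed tuples is the standard coinduced action. DOUBLE is related to the folklore factorization of a permutation into two involutions. The finite signature of Lemma 3.2 comes from Mazzanti [13] and Marchenkov [12]. Apt and Olderog [3] survey expressiveness conditions in Hoare logic.

## 7 Conclusion

Over an expressive signature, group actions suffice as the assertions of a relatively complete logic for terminating programs, once history, masks, supports and doubling are available.

**Theoretical questions.** We do not know whether $\mathsf{MH}^+$ is complete without exponentiation. Theorem 4.5 is proved only for finite groups.

**Automation.** The assertions in our completeness proof encode entire runs and are not intended for a solver. The example of Section 2 uses only piecewise linear terms, and synthesizing assertions of that kind is a natural next problem.

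## A Soundness and Completeness

### A.1 Preliminary Lemmas

**Proof of Lemma 3.2.** Every Kalmár elementary function on $\mathbb N$ is obtained by substitution from variables, constants, $x+y$, $\max(x-y,0)$, $\lfloor x/y\rfloor$ and $2^x$ [12, 13]. These four functions are denoted by terms, as are the enumeration of $\mathbb Z$ and its inverse. This gives (E1). Conversely, all terms denote elementary functions, and elementary predicates are closed under bounded quantification. So (E2) follows from (E1). ∎

**Proof of Lemma 3.3.** Let $f$ be the map. The elements $g$ with $f(gp)=gf(p)$ for all $p$ include $1$ and are closed under products. Substituting $g^{-1}p$ for $p$ shows that they are closed under inverses. They therefore form a subgroup containing the generators. ∎

**Lemma A.1.** The conclusion of DOUBLE is valid if and only if all its premises are valid.

*Proof.* Put $f(\sigma)=([\![C]\!]\sigma)|_W$. The conclusion says that $f$ is equivariant when $G$ acts on $\mathbb Z^W$ through $b\circ\varphi$. The command $C$ neither reads nor writes $\varepsilon$. Hence the premise for $g$ says that $f$ commutes with $g$ (even $\varepsilon$) and with $g^{-1}$ (odd $\varepsilon$). Apply Lemma 3.3. ∎

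**Lemma A.2.** We have $\mathbf{skip}^\flat=\mathrm{id}$, $(x:=e)^\flat=\mathrm{asg}_{x,e}$, $(C_1;C_2)^\flat=C_2^\flat\circ C_1^\flat$, and

$$(\mathbf{if}\ x\ \mathbf{then}\ C_1\ \mathbf{else}\ C_2)^\flat=\mathrm{pop}\circ C_2^\flat\circ\mathrm{flip}\circ C_1^\flat\circ\mathrm{push}_x .$$

For $D=\mathbf{while}\ x\ \mathbf{do}\ C$, let $R=\mathrm{pop}\circ C^\flat\circ\mathrm{push}_x$. Then $R^n(\sigma,d)$ is halted for all large $n$, and whenever it is halted it equals $D^\flat(\sigma,d)$.

*Proof.* The first three equations are immediate. For the conditional, suppose first that $d\ne0$. Then $2d$ and $2d+1$ are nonzero, so neither branch runs, and pop restores $d$. If $d=0$, the masks in the two branches are $0,1$ for a true guard and $1,0$ for a false one.

Likewise, $R$ fixes halted states and executes the body once on all others. The claim for $D$ follows from termination. ∎

### A.2 Soundness

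**Proof of Theorem 4.3(1).** We show by induction on derivations that every derivable judgment, of either kind, is valid. The rules of $\mathsf{MH}$ preserve validity by the soundness proof of [14]. Lemma A.1 handles DOUBLE.

*X-SKIP, X-ASSGN, X-SEQ, X-IF.* Compose the equivariant maps supplied by the premises. By Lemma A.2, the composite is a lift of the command in the conclusion.

*X-WHILE.* Let $D$ and $R$ be as in Lemma A.2. The three middle premises compose to an equivariant map $F:|I|\to|I|$ with $\pi F=R\pi$. Let $Q$ be the support of $\mathrm{Halt}_K(I)$. For $s\in|I|$ and $k\in K$,

$$\pi(I_kF^ns)=\pi(F^nI_ks)=R^n\pi(I_ks),$$

which is halted for all large $n$. Since $K$ is finite, there is a least $n(s)\ge0$ with $F^{n(s)}s\in Q$.

Because $F$ is equivariant and $Q$ is invariant, $n(I_gs)=n(s)$ for all $g$. Hence $s\mapsto F^{n(s)}s$ is an equivariant map from $|I|$ to $Q$. Since $1\in K$, the masked state $\pi(F^{n(s)}s)=R^{n(s)}\pi s$ is halted, so it equals $D^\flat\pi s$. Composing with the first and last premises gives a lift of $D$.

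*ENTER.* The first two premises give an equivariant map $F:|\mathrm{Init}(a)|\to|B|$ such that $F(\sigma,0,0)$ has program state $[\![C]\!]\sigma$. By the third premise and Lemma 3.3, the map $s\mapsto s|_W$ is equivariant on $|B|$. So the composite $\sigma\mapsto([\![C]\!]\sigma)|_W$ is equivariant, which is validity. ∎

### A.3 Runs of a Finite Group

In this subsection $G$ is finite. To each command we attach a finite graph $\Gamma(C)$ whose edges are labeled by moves. It has a source with no incoming edges and a sink with no outgoing edges.

- For $\mathbf{skip}$ and $x:=e$, it is one edge, labeled $\mathrm{id}$ or $\mathrm{asg}_{x,e}$.
- For $C_1;C_2$, identify the sink of $\Gamma(C_1)$ with the source of $\Gamma(C_2)$.
- For a conditional, connect in series an edge $\mathrm{push}_x$, the graph $\Gamma(C_1)$, an edge $\mathrm{flip}$, the graph $\Gamma(C_2)$, and an edge $\mathrm{pop}$.
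- For a loop, take a new source, head and sink. Add an edge $\mathrm{id}$ from the source to the head, an edge $\mathrm{push}_x$ from the head to the source of the body, and an edge $\mathrm{pop}$ from the sink of the body to the head. Finally, add an *exit edge* $\mathrm{id}$ from the head to the sink.

A *configuration* is a function $w:G\to\Sigma\times\mathbb Z$. A *run* is a sequence $\rho=(p_0,w_0),\dots,(p_n,w_n)$ in which $p_0$ is the source, and for each $i<n$:

- there is an edge from $p_i$ to $p_{i+1}$, and $w_{i+1}=u\circ w_i$ for its label $u$;
- if it is an exit edge, then every $w_i(g)$ is halted for that loop's guard.

A run is *complete* if $p_n$ is the sink.

The group acts on configurations by $(h\cdot w)(g)=w(gh)$. This is a left action, since $(h_1\cdot(h_2\cdot w))(g)=w(gh_1h_2)$. It commutes with $w\mapsto u\circ w$ and preserves the exit condition. So $G$ acts on runs, entry by entry.

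**Lemma A.3.**

1. Every complete run of $\Gamma(C)$ satisfies $w_n=C^\flat\circ w_0$.
2. From every configuration $w$ there is a unique complete run $\rho(w)$ that takes an exit edge whenever it is allowed to. It satisfies $\rho(h\cdot w)=h\cdot\rho(w)$.

*Proof.* We use induction on $C$. Except for loops, a complete run splits into single edges and complete runs of the parts, so both claims follow from Lemma A.2 and the induction hypothesis.

For a loop, each passage through the body composes the configuration with $R$. If a run exits after $m$ passages, then every $R^m(w_0(g))$ is halted, and Lemma A.2 gives (1). For (2), each passage finishes by the induction hypothesis. As $G$ is finite, all components are halted after finitely many passages. The only choices occur at loop heads, where the prescribed choice is invariant under $G$. This gives uniqueness and equivariance. ∎

Fix an injective coding of finite sequences of integer tuples, for instance by prime powers. Recognizing codes, computing lengths, reading entries, appending an entry, and permuting the coordinates of all entries by a fixed permutation are all elementary.

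**Lemma A.4.** If the signature is expressive, then "$z$ codes a run of $\Gamma(C)$" is a term predicate. The action of each $h\in G$ on codes of runs is given by a term.

*Proof.* By (E1), the operations on codes are terms, including the action of $h$. The condition on entries $i$ and $i+1$ is a finite disjunction over edges of finite conjunctions over $G$. Moves are tuples of terms, so this condition is a term predicate in $(i,z)$. Quantify over $i$ by (E2). ∎

### A.4 Completeness

**Proof of Theorem 4.3(3).** Let $G$ be finite. Call a run *initial* if, for some $\sigma_0$, it satisfies $w_0(g)=(a_g\sigma_0,0)$ for all $g$. Then $h\cdot\rho$ is initial as well, with $a_h\sigma_0$ in place of $\sigma_0$. For each node $p$ of $\Gamma(C)$, define

$$|A^p|=\{(w_n(1),\mathrm{code}(\rho)) : \rho\text{ is an initial run ending in }(p,w_n)\},$$

$$A^p_h(w_n(1),\mathrm{code}(\rho))=(w_n(h),\mathrm{code}(h\cdot\rho)).$$

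Since $(h\cdot w_n)(1)=w_n(h)$, this is the action on runs, transported along a bijection. The state $\sigma_0$ can be read from $w_0(1)$, so being initial is a finite conjunction of equations between terms. By Lemma A.4, $A^p$ is an extended assertion.

Consider an edge from $p$ to $p'$ with label $u$. Let $\theta$ be the term that appends $(p',u\circ w_n)$ to the coded run. Appending commutes with the action, and the new masked state is $u(w_n(1))$. Thus $\theta$ is a step $A^p\overset{u}{\rightsquigarrow}A^{p'}$, unless the edge is an exit edge.

For an exit edge, let $K$ list all of $G$. Since $\pi(A^p_ks)=w_n(k)$, the support of $\mathrm{Halt}_K(A^p)$ corresponds exactly to the runs that may take the edge. This set is invariant, and $\theta$ is a step $\mathrm{Halt}_K(A^p)\overset{\mathrm{id}}{\rightsquigarrow}A^{p'}$.

The edges introduced for each command form match the step premises of its rule. By induction, we therefore derive $A^p\langle D\rangle A^{p'}$ for every subcommand $D$ with source $p$ and sink $p'$. For a loop, $I$ is the assertion at its head. This uses one rule per subcommand.

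It remains to apply ENTER, with $A$ and $B$ the assertions at the source and sink of $\Gamma(C)$. Its first premise is the term that sends $(\sigma,0,0)$ to the code of the one-entry initial run from $\sigma$.

For the last premise, let $s\in|B|$ code a complete initial run from $\sigma_0$. By Lemma A.3(1), $w_n(g)=([\![C]\!](a_g\sigma_0),0)$. Validity of the triple now gives

$$(B_gs)|_W=([\![C]\!](a_g\sigma_0))|_W=b_{\varphi(g)}\big(([\![C]\!]\sigma_0)|_W\big)=b_{\varphi(g)}(s|_W).$$

The derivation has $|C|+1$ rule applications. ∎

**Proof of Theorem 4.3(2).** By Lemma A.1, the $k$ premises of DOUBLE are valid. Their actions are given by terms, and their group $S_2$ is finite. Derive each of them in $|C|+1$ rule applications as above, and apply DOUBLE. ∎

## B Weakest Pre-Conditions

**Proof of Theorem 4.4.** Let $X=\{x\}$, let $b$ negate $x$, and put $p(x)=2x^2+x$. On $\mathbb Z$, the function $p$ is nonnegative and preserves parity. It is injective because $p(x)-p(y)=(x-y)(2x+2y+1)$. Take

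$$D=(x:=2x),\qquad C=\big(x:=(x\text{ even}\ ?\ x:p(x))\big),\qquad C'=(x:=p(x)).$$

The commands $C$, $C'$, $D;C$ and $D;C'$ are injective and have nonzero outputs, so $b$ acts faithfully on their outputs.

Suppose that the range of an injective command is not closed under negation. Then only $h=1$ can occur in the definition of $\mathsf{fwp}$, and injectivity forces $f=\mathrm{id}$. This applies to $C$ and $C'$, whose ranges contain $1$ but not $-1$. It also applies to $D;C'$, whose range contains $6$ but not $-6$. These three groups are therefore trivial.

However, $D;C$ computes $2x$, so $\mathsf{fwp}(b,D;C)$ contains negation. ∎

**Proof of Theorem 4.5.** Consider the pairs $(\rho,s')$ in which $\rho$ is a complete run of $\Gamma(C)$, $s'\in|B|$, and the last configuration of $\rho$ satisfies

$$w_n(g)=\pi(B_gs')\quad\text{for all }g\in G. \tag{1}$$

Replacing $g$ by $gh$ shows that these pairs are closed under the action $h\cdot(\rho,s')=(h\cdot\rho,B_hs')$. Identify each pair with the extended state $(w_0(1),\mathrm{code}(\rho,s'))$, using an elementary pairing. Let $\mathsf{wp}(B,C)$ be the resulting action. It is an extended assertion, by Lemma A.4 and because (1) is a finite conjunction of equations between terms.

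We claim that, for every command $D$ and every $A$,

$$A\langle D;C\rangle B\text{ is valid}\iff A\langle D\rangle\,\mathsf{wp}(B,C)\text{ is valid}. \tag{2}$$

The equivariant map $(\rho,s')\mapsto s'$ is a lift of $C$, since $\pi s'=w_n(1)=C^\flat(w_0(1))$. Composing with it proves the implication from right to left.

Conversely, let $F$ be a lift of $D;C$. For $s\in|A|$, define a configuration by $w^s(g)=D^\flat\pi(A_gs)$. Then $w^{A_hs}=h\cdot w^s$. By Lemma A.3(2), the map $s\mapsto(\rho(w^s),Fs)$ is equivariant. Its values satisfy (1), by Lemma A.3(1) and

$$\pi(B_gFs)=\pi(FA_gs)=C^\flat(w^s(g)).$$

Their masked state is $w^s(1)=D^\flat\pi s$. The map is thus a lift of $D$, which proves (2).

Taking $D=\mathbf{skip}$ gives the first claim of the theorem. That claim and (2) show, for every $A$, that

$$A\le\mathsf{wp}(B,C_1;C_2)\iff A\langle C_1\rangle\,\mathsf{wp}(B,C_2)\text{ is valid}\iff A\le\mathsf{wp}(\mathsf{wp}(B,C_2),C_1).$$

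The second claim follows by taking $A$ to be each of the two assertions in turn. ∎

## C Case Studies

### C.1 The Command $L$

Assume here that the signature is finite, computable and expressive. Write $\|\cdot\|$ for the maximum norm, and define for $m,n\ge0$

$$\beta(m)=m+1+\max\{|f(\vec v)|:f\in\mathit{Ops},\ \|\vec v\|\le m\},\qquad T(n)=\beta^{n^2}(n),$$

where exponents denote iteration. Both functions are computable and increasing, and $\beta(m)>m$.

**Lemma C.1.** Let $M$ be a map on states, or on extended states, given by a tuple of terms. There is a constant $c$ such that $\|M^ns\|\le\beta^{cn}(m)$ whenever $m\ge\max(c,\|s\|)$.

*Proof.* Let $c$ bound the depths of the terms and the absolute values of their constants. Induction on depth gives the case $n=1$. Iterating gives the rest. ∎

Take a Turing machine that, on input $n$, prints $T(n)$ symbols on a blank tape and stops. Let $\mathrm{Stops}(n,r)$ say that it stops within $r$ steps. This predicate is elementary, hence a term predicate. Define

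$$L\;=\;r:=0;\ q:=1;\ \mathbf{while}\ q\ \mathbf{do}\ \big(r:=r+1;\ q:=[\neg\mathrm{Stops}(|x|,r)]\big).$$

The loop terminates from every state. The command $L$ leaves $x$ unchanged and ends with $r\ge\max(1,T(|x|))$.

### C.2 Proof of Theorem 5.1

For each of the four programs we define a class of *hard* triples $(G,a_V)\ C\ (H,b_W)_\varphi$, over any set of variables that contains those of the program. Write $\sigma\approx\sigma'$ if the two states agree outside $x$.

- **(a)** $W$ meets $\{x,y\}$, and some $a_g$ fails to preserve $\approx$.
- **(b)** $y\in W$, and some $a_g$ changes the truth value of $x$ in some state.
- **(c)** $x\in W$; there is a homomorphism $\chi:H\to\{\pm1\}$ with $(b_h\sigma)(x)=\chi(h)\sigma(x)$ for all $h,\sigma$; and $\chi\varphi$ is nontrivial.
- **(d)** $x\in W$; there is a homomorphism $\chi:H\to\mathbb Z$ with $(b_h\sigma)(x)=\sigma(x)+\chi(h)$ for all $h,\sigma$; and $\chi\varphi$ is nontrivial.

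The triples of Section 5 are hard. In (a), for example, $(0,0)\approx(1,0)$, but their images under the swap are not related.

**Structural rules.** In each case $W$ contains an assigned variable, so CONST and ID have no hard conclusions. For each remaining structural rule other than ENTER, a hard conclusion has a hard premise.

- LIFT does not change the maps $a_g$ or the post-condition.
- In CONS-2, the image of the witness $g$ under the entailment acts on states as $g$ does, and has the same image in $H$.
- In CONS-1, the premise's post-condition covers at least $W$. In (c) and (d), compose $\chi$ with the entailment.
- In DIR-PROD, take the factor that contains the relevant variable. The other factor fixes that variable.
- For FREE-PROD and DOUBLE, note that the elements of $G$ that are not witnesses include $1$ and are closed under products. So some generator, or inverse of a generator, is a witness. For FREE-PROD, take its factor. For DOUBLE, take its premise. There the involutions act as the generator for even $\varepsilon$ and as its inverse for odd $\varepsilon$, which gives hardness in (a), (b) and (c). In (d), DOUBLE is excluded.

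A derivation of a hard triple therefore contains a hard triple concluded by SEQ, IF or ENTER. We rule out each possibility, with $g$ denoting a witness.

**Case (a).** For SEQ, the first premise makes $\sigma\mapsto\sigma[x\mapsto0]$ equivariant. For ENTER, the extended judgment comes from X-SEQ and X-ASSGN. Since all steps leave $z$ unchanged, the map $(\sigma,0,0)\mapsto(\sigma[x\mapsto0],0,0)$ is equivariant.

In both cases, $\approx$ is the relation of having the same image under an equivariant map. So every $a_g$ preserves it, a contradiction. This argument makes no assumption on the signature, so it also proves the claim about $\mathsf{MH}$.

**Case (b).** The rule IF requires every $a_g$ to fix $x$. For ENTER, compose the initial step with the push step of X-IF. The result is equivariant, and sends $(\sigma,0,0)$ to a state with $d=[\sigma(x)=0]$. The action on its target fixes $d$, so every $a_g$ preserves the truth value of $x$. Both possibilities contradict hardness.

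**Case (c).** Let $C_2$ be the part of the program after $x:=2x$. It never outputs a negative odd value of $x$, and on odd $x$ it outputs a positive odd value. We have $\chi\varphi(g)=-1$.

For SEQ, the second premise makes the set of output values of $x$ under $C_2$ closed under negation. This is impossible.

For ENTER, X-SEQ supplies a valid judgment $M\langle C_2\rangle B$, where $M$ is supported on all extended states. Let $F$ be a lift. By the last premise of ENTER and Lemma 3.3, $B_g$ negates $x$.

For odd $n>0$, let $s_n$ have $x=n$ and all other coordinates zero. Then $(Fs_n)(x)$ is an odd number $v>T(n)$, and

$$(FM_gs_n)(x)=(B_gFs_n)(x)=-v .$$

An active state cannot produce this output. So $M_gs_n$ is idle, and its own value of $x$ is $-v$. Thus $\|M_gs_n\|>\beta^{n^2}(n)$. For large $n$, this contradicts the bound $\beta^c(n)$ of Lemma C.1.

**Case (d).** Let $\ell=\chi\varphi(g)\ne0$. The hard triple is valid by soundness, and the program restores $x$. Hence $a_g$ adds $\ell$ to $x$ in every state. Let $\sigma_0$ be the zero state and put $\sigma_n=a_g^n\sigma_0$, so that $\sigma_n(x)=n\ell$. Let $C_1=(L;\ x:=x+r)$.

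For SEQ, put $s_n=[\![C_1]\!]\sigma_n$. For ENTER, let $s_n$ be the image of $(\sigma_n,0,0)$ under the initial step, followed by a lift of $C_1$ into the middle assertion of X-SEQ.

In both cases, equivariance gives $s_n=M^ns_0$, where $M$ is the tuple of terms by which $g$ acts at the middle assertion. Moreover, $s_n(r)\ge T(|n\ell|)\ge T(n)$. With $c$ from Lemma C.1 and $m=\max(c,\|s_0\|)$, we obtain

$$\beta^{n^2}(n)\le\|s_n\|\le\beta^{cn}(m).$$

This is false for $n>m$. ∎
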